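# Certified Loop Corrections to Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Loop Calculus writes the ratio between the partition function of a Graphical Model (GM) and its Belief Propagation (BP) estimate as a signed sum over generalized loops. For attractive pairwise binary GMs, the terms indexed by 2-regular loops can be summed approximately in polynomial time by Markov Chain Monte Carlo (MCMC). We ask what these terms guarantee about the full series. Their sum guarantees nothing: it can diverge while BP becomes exact. In contrast, we prove that their Euclidean norm is a lower bound on the full series, for every graph, arbitrary external fields and every BP fixed point. The statement fails for every $\ell^\beta$ norm with $\beta<2$. Keeping only the empty loop recovers Ruozzi's theorem that BP underestimates the partition function. The other loops improve that bound by an explicit factor, which is exponential in the system size on lattices. The improved bound can be evaluated by MCMC, and a weaker deterministic version can be read off any cycle basis. The proof rests on a one-vertex inequality that moves BP marginals toward $1/2$ and reduces the loop series to bond percolation.

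## 1 Introduction

Computing the partition function $Z$ is a basic inference task for GMs. It remains difficult for attractive pairwise binary models, i.e., ferromagnetic Ising models. These admit a polynomial-time approximation scheme when all external fields have the same sign [1], but with fields of both signs they are as hard to approximate as the number of independent sets in a bipartite graph [2]. In practice one often runs BP and reports the Bethe approximation $Z_{\text{Bethe}}$.

Loop Calculus [3] expands $Z_{\text{Loop}}=Z/Z_{\text{Bethe}}$ into a finite loop series (LS). Its truncation $Z_{\text{2-Loop}}$ to 2-regular loops is exactly computable on planar graphs and performs well in experiments [4, 5]. Ahn, Chertkov and Shin [6] approximate it on general graphs by MCMC, annealing through the sums $Z_{\text{2-Loop}}(\beta)$ of the $\beta$-th powers of the loop weights. Their analysis controls the sampling error but not the truncation error. The omitted terms have both signs, and they can be much larger than the retained ones. We therefore ask: *does some member of this annealing family give a correction to BP that is guaranteed never to overshoot?*

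The known guarantees for attractive models are as follows. Sudderth, Wainwright and Willsky [7] showed that all terms of the LS are non-negative if all BP marginals lie on the same side of $1/2$. In that case every truncation is a lower bound. They conjectured that $Z_{\text{Loop}}\ge1$ without this condition, and Ruozzi [8] proved it using graph covers. Weller and Jebara [9] gave another proof and improved the bound by clamping variables. However, clamping $k$ variables requires $2^k$ sub-models and gains at most a factor $2^k$ over the optimal Bethe value. More recently, $Z/Z_{\text{Bethe}}$ has been estimated heuristically through double covers [10] and by loop sampling in zero field [11], and provable corrections to the Bethe approximation have been found for the permanent [12, 13]. For attractive models with arbitrary marginals, we know of no earlier lower bound in terms of loop weights that exceeds $1$.

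Our main result is that the annealing family works at $\beta=2$:
$$Z\;\ge\;Z_{\text{Bethe}}\,\sqrt{Z_{\text{2-Loop}}(2)}.$$
More precisely, $Z_{\text{2-Loop}}(\beta)^{1/\beta}$ is a lower bound on $Z_{\text{Loop}}$ for all attractive models and fixed points if and only if $\beta\ge2$.

The difficulty is cancellation among loops that visit marginals on both sides of $1/2$. We handle it by deforming the model. We repeatedly raise the smallest marginal, in a way that does not increase the LS on average but weakens edges and creates positive fields. Once all marginals are at least $1/2$, the effect of these fields is tracked by a percolation process. This accounts for all cycles except those lying entirely above $1/2$. A second inequality covers those cycles, and the Cauchy–Schwarz inequality combines the two.

The proof borrows the four functions theorem [14], the greedy construction for submodular functions [15] and the Fortuin–Kasteleyn expansion [16]. Proving a Bethe bound by treating the copies of one variable at a time is an idea used for real stable models in [17].

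## 2 Preliminaries

### 2.1 Attractive models and belief propagation

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges. For positive factors $\psi_v,\psi_{u,v}$, the partition function is
$$Z=\sum_{x\in\{0,1\}^V}\prod_{v\in V}\psi_v(x_v)\prod_{(u,v)\in E}\psi_{u,v}(x_u,x_v).$$
A function $f$ is *log-supermodular* if $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$ for all $x,y$. The model is *attractive* if every $\psi_{u,v}$ is log-supermodular. The factors $\psi_v$ are unrestricted.

A BP fixed point provides consistent vertex and edge marginals $\tau_v,\tau_{u,v}$ that reparametrize the model (see, e.g., [7]):
$$\prod_v\psi_v\prod_{(u,v)}\psi_{u,v}=Z_{\text{Bethe}}\prod_v\tau_v\prod_{(u,v)}\frac{\tau_{u,v}}{\tau_u\tau_v}.$$
Define the *height* of $v$ as $r_v=\sqrt{\tau_v(1)/\tau_v(0)}$. We call $v$ *low* if $r_v<1$ and *high* if $r_v>1$. From now on the $x_v$ are independent with laws $\tau_v$, and
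$$\xi_v=\begin{cases}1/r_v&\text{if }x_v=1,\text{ with probability }r_v^2/(1+r_v^2),\\-r_v&\text{if }x_v=0,\text{ with probability }1/(1+r_v^2).\end{cases}$$
Thus $\xi_v$ has mean $0$ and variance $1$. For $e=(u,v)$, let $w(e)$ be the correlation coefficient of $\tau_{u,v}$. Then $\tau_{u,v}/(\tau_u\tau_v)=1+w(e)\xi_u\xi_v$, and so
$$Z_{\text{Loop}}:=\frac{Z}{Z_{\text{Bethe}}}=\mathbb E\prod_{e=(u,v)\in E}\big(1+w(e)\xi_u\xi_v\big).\tag{1}$$
Attractiveness and $\tau_{u,v}\ge0$ give
$$0\le w(e)\le\kappa(e):=\min\{r_u/r_v,\;r_v/r_u\}.\tag{2}$$
The upper bound is strict for positive factors. Our lower bounds extend by continuity to all weights satisfying (2).

Conversely, any $(r,w)$ satisfying (2) comes from an attractive model with non-negative factors. Take $\psi_v=\tau_v$ and $\psi_{u,v}=1+w(e)\xi_u\xi_v$. The constant messages are then a fixed point, with $Z_{\text{Bethe}}=1$.

### 2.2 Loop series and 2-regular loops

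Write $w^F=\prod_{e\in F}w(e)$, and let $d_F(v)$ be the degree of $v$ in $F\subseteq E$. Expanding (1) gives the LS [3, 7]:
$$Z_{\text{Loop}}=\sum_{F\subseteq E}w^F\prod_v\mathbb E\,\xi_v^{d_F(v)},\qquad \mathbb E\,\xi_v^d=\frac{r_v^{1-d}+(-1)^dr_v^{d-1}}{r_v+r_v^{-1}}.\tag{3}$$
Even moments are at least $1$. Odd moments are non-negative if $r_v\le1$ and non-positive if $r_v\ge1$. A 2-regular loop $F$ contributes exactly $w^F$.

Let $\mathcal E$ be the set of *Eulerian* subgraphs, i.e., edge sets with all degrees even, including $\emptyset$. Define
$$Z_{\text{2-Loop}}(\beta)=\sum_{F\in\mathcal E}(w^F)^\beta,\qquad Z_{\text{2-Loop}}=Z_{\text{2-Loop}}(1).$$
If $G$ has maximum degree at most $3$, then $\mathcal E$ is the set of 2-regular loops. Otherwise one can, as in [6], reduce the degree by expanding vertices with equality edges, which have weight $1$. When each vertex becomes a path, the 2-regular loops of the new graph correspond to $\mathcal E$, with the same weights. Our lower bounds also hold if one keeps only the 2-regular loops of $G$ itself, since these belong to $\mathcal E$.

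Finally, let $\nu(\omega)$ be the dimension of the cycle space of an edge set $\omega$. Then $\omega$ contains exactly $2^{\nu(\omega)}$ Eulerian subgraphs. If $\omega$ contains each edge $e$ independently with probability $t(e)$, it follows that
$$\mathbb E\,2^{\nu(\omega)}=\sum_{F\in\mathcal E}t^F.\tag{4}$$

## 3 Bounding full loop series via 2-regular loops

We first state the main result, then the two inequalities behind it, and finally its limits.

**Theorem 1.** *For every attractive model and every BP fixed point,*
$$Z_{\text{Loop}}\;\ge\;\Big(\sum_{F\in\mathcal E}(w^F)^2\Big)^{1/2},$$
*namely, the full LS is at least the Euclidean norm of the 2-regular loop weights.*

The proof is given in Appendix A.

### 3.1 Two comparison inequalities

For $U\subseteq V$, let $Z_{\text{Loop}}[U]$ and $Z_{\text{2-Loop}}[U]$ be the corresponding sums over subgraphs of the induced graph $G[U]$, with the same $r$ and $w$. Set $U_-=\{v:r_v\le1\}$ and $U_+=\{v:r_v\ge1\}$.

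**Theorem 2.** *For every attractive model, every BP fixed point and $U\in\{U_-,U_+\}$,*
$$Z_{\text{Loop}}\ge Z_{\text{Loop}}[U]\ge Z_{\text{2-Loop}}[U],$$
*so the loops that leave $U$ have non-negative total weight.*

This contains both the result of [7], which is the case $U=V$, and the pairwise case of [8]. The proof, in Appendix B, removes the vertices outside $U$ one at a time. It does not use graph covers.

The next theorem also gives credit to cycles that contain both low and high vertices. Let $E_+$ be the set of edges whose endpoints are both high.

**Theorem 3.** *For every attractive model and every BP fixed point,*
$$Z_{\text{Loop}}\;\ge\;\mathbb E\,2^{\nu(\omega)-\nu(\omega\cap E_+)},$$
*where $\omega$ contains each edge $e$ independently with probability $t(e):=\kappa(e)w(e)$.*

The proof is given in Appendix C. Equality holds when all marginals equal $1/2$. By (2), we have $w(e)^2\le t(e)\le w(e)$. We will also use that
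$$\nu(\omega)-\nu(\omega\cap E_+)\ \text{ is non-decreasing in }\omega.\tag{5}$$
Indeed, an edge that closes a cycle in $\omega\cap E_+$ also closes one in $\omega$.

### 3.2 Optimality of the Euclidean norm

One might hope to remove the square root in Theorem 1, or to use the loop weights without squaring them. Neither is possible.

**Theorem 4.** *The following hold for attractive models of maximum degree $3$, at suitable BP fixed points.*

1. *For all $\beta>0$ and $c>1/2$, there is a model with $Z_{\text{Loop}}<Z_{\text{2-Loop}}(\beta)^c$.*
2. *The same is true for all $0<\beta<3/2$ and $c>0$.*
3. *There is a sequence of models with $Z_{\text{Loop}}\to1$ and $Z_{\text{2-Loop}}\to\infty$.*

The constructions are given in Appendix D. Since $Z_{\text{2-Loop}}(\beta)^{1/\beta}$ is non-increasing in $\beta$, Theorem 1 and part 1 show that it is a universal lower bound exactly when $\beta\ge2$. Part 3 shows that the usual 2-regular correction can make an asymptotically exact BP estimate wrong by an arbitrarily large factor.

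## 4 Computing certified lower bounds

### 4.1 Randomized bounds via MCMC

For $t\in[0,1)^E$, the sum $\sum_{F\in\mathcal E}t^F$ is, up to an explicit factor, the partition function of the zero-field ferromagnetic Ising model with $\tanh J_e=t(e)$. By [1], it can be estimated within a factor $1\pm\varepsilon$, with failure probability $\delta$, in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$. It is also the kind of sum targeted by the Worm-based scheme of [6].

> **Algorithm 1: Certified lower bound on $Z$**
>
> 1. **Input:** An attractive model, a BP fixed point, and $\varepsilon,\delta\in(0,1)$.
> 2. Compute $Z_{\text{Bethe}}$, the heights $r_v$ and the weights $w(e)$.
> 3. Compute estimates $H_0,H_-,H_+$ of $Z_{\text{2-Loop}}(2)$, $Z_{\text{2-Loop}}[U_-]$, $Z_{\text{2-Loop}}[U_+]$, each with relative error $\varepsilon$ and failure probability $\delta/3$.
> 4. **Output:** $\widehat Z\leftarrow Z_{\text{Bethe}}\max\{\sqrt{H_0},H_-,H_+\}/(1+\varepsilon)$.

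The algorithm runs in polynomial time. By Theorems 1 and 2, with probability at least $1-\delta$,
$$\frac{1-\varepsilon}{1+\varepsilon}\,Z_{\text{Bethe}}\max\Big\{\sqrt{Z_{\text{2-Loop}}(2)},\;Z_{\text{2-Loop}}[U_-],\;Z_{\text{2-Loop}}[U_+]\Big\}\le\widehat Z\le Z.$$
The fixed point need not be unique, stable or optimal.

### 4.2 Explicit bounds with cycle basis

A weaker bound requires no sampling.

**Corollary 1.** *For every attractive model, every BP fixed point and every cycle basis $\mathcal C$ of $G$,*
$$\log Z\ge\log Z_{\text{Bethe}}+\frac12\sum_{C\in\mathcal C}\log\big(1+(w^C)^2\big).$$

The cycles may overlap arbitrarily. For example, on the $\ell\times\ell$ grid with $w(e)\ge w_0$ for all $e$, BP underestimates $Z$ by a factor of at least $(1+w_0^8)^{(\ell-1)^2/2}$, whatever the signs of the fields.

Cycle bases are the bases of a matroid, so the best one depends only on the ordering of the weights $w^C$. After discarding edges of weight $0$, it is a minimum cycle basis for the lengths $-\log w(e)$, which can be found in polynomial time [18].

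The hard-core model on a bipartite graph becomes attractive after flipping one side. At its symmetric fixed point, Theorem 3 gives a bound without the square root.

**Corollary 2.** *Let $G$ be a $d$-regular bipartite graph with $d\ge1$. Given $\lambda>0$, define $\epsilon\in(0,1)$ by $\lambda=\epsilon/(1-\epsilon)^d$. Then*
$$\sum_{I\text{ independent}}\lambda^{|I|}\;\ge\;\frac{(1+\epsilon)^n}{(1-\epsilon^2)^m}\sum_{F\in\mathcal E}\epsilon^{2|F|}.$$

The term $F=\emptyset$ is the known Bethe lower bound at this fixed point [8, 19]. Both corollaries are proved in Appendix E.

## 5 Conclusion

For attractive models, the sum of the 2-regular loop weights can overshoot without limit, while their Euclidean norm never overshoots. Running a 2-regular loop sampler on squared weights therefore gives a certified improvement of BP. This settles the question for $\ell^\beta$ norms. For the more general inequality $Z_{\text{Loop}}\ge Z_{\text{2-Loop}}(\beta)^c$ with $\beta,c>0$, our results decide every case except $3/2\le\beta<2$ with $c\le1/2$, which we leave open.

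## Appendix A. Proof of Theorem 1

We use Theorems 2 and 3, whose proofs do not depend on this appendix. Let $\omega$ contain each edge independently with probability $w(e)^2$. Write $\nu=\nu(\omega)$, $\nu_+=\nu(\omega\cap E_+)$ and $Q=Z_{\text{2-Loop}}(2)$. By (4), $Q=\mathbb E\,2^\nu$. Since $w(e)^2\le t(e)$, Theorem 3 and (5) give
$$\mathbb E\,2^{\nu-\nu_+}\le Z_{\text{Loop}}.$$
Next, let $F$ range over $\mathcal E$, and let $H$ range over the Eulerian subgraphs contained in $E_+$. With $\oplus$ denoting symmetric difference,
$$\mathbb E\,2^{\nu+\nu_+}\overset{(a)}{=}\sum_H\sum_F(w^{F\cup H})^2\overset{(b)}{=}\sum_Hw^H\sum_Fw^Fw^{F\oplus H}\overset{(c)}{\le}Q\sum_Hw^H\overset{(d)}{\le}Q\,Z_{\text{Loop}}.$$
Here (a) counts the pairs $(F,H)$ contained in $\omega$. For (b), every edge of $F\cup H$ lies in exactly two of $F$, $H$ and $F\oplus H$. Step (c) is the Cauchy–Schwarz inequality, because $F\mapsto F\oplus H$ permutes $\mathcal E$. Step (d) follows from Theorem 2 with $U=U_+$.

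A second application of the Cauchy–Schwarz inequality yields
$$Q^2=(\mathbb E\,2^\nu)^2\le\mathbb E\,2^{\nu-\nu_+}\cdot\mathbb E\,2^{\nu+\nu_+}\le Q\,Z_{\text{Loop}}^2.$$
Dividing by $Q$ proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

We work in a class of models that is closed under the operations below. A *normalized model* $M$ consists of:

- a finite multigraph, with self-loops and parallel edges allowed;
- heights $r_v>0$, which define $\tau_v$, $x_v$, $\xi_v$ and $\kappa(e)$ as in Section 2.1;
- edge weights $0\le w(e)<\kappa(e)$;
- at each vertex $v$, a finite list of *fields* $h$ with $0\le h<1/r_v$.

Let $\phi_v(y)=\prod_h(1+hy)$, where the product is over the fields at $v$, and define
$$Z(M)=\mathbb E\Big[\prod_v\phi_v(\xi_v)\prod_{e=(u,v)}\big(1+w(e)\xi_u\xi_v\big)\Big].$$
Every factor is strictly positive. The quantity $Z_{\text{Loop}}$ is $Z(M)$ for a model without fields.

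The following lemma is our main tool. It replaces $\xi_u$ by a less spread-out variable, at the price of shifting that variable upward on some edges.

**Lemma 1.** *Let $u$ be a vertex of $M$ with height $r$ and no self-loop. Let its edges be $e_i=(u,v_i)$, with weights $w_i$, for $i=1,\dots,d$. Let $R$ be the product of the factors not involving $u$. Given $\theta\in[0,1]$, let $\eta$ be an independent mean-zero variable with values in $\{-r,\theta^2/r\}$, and put $b=(1-\theta^2)/r$. Then there is a set $D\subseteq\{1,\dots,d\}$ such that*
$$Z(M)\ge\mathbb E\Big[R\,\phi_u(\eta)\prod_{i\notin D}(1+w_i\eta\,\xi_{v_i})\prod_{i\in D}\big(1+w_i(\eta+b)\xi_{v_i}\big)\Big].\tag{6}$$

The lemma is proved in Section B.1. For $\theta=0$ we have $\eta=0$ almost surely and $b=1/r$. The right side of (6) is then $Z(M')$, where $M'$ is obtained by deleting $u$ and adding the field $w_i/r$ at $v_i$ for each $i\in D$. These fields are admissible because $w_i<r/r_{v_i}$.

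Starting from $G$, delete in this way all vertices outside $U_-$. We obtain $Z_{\text{Loop}}\ge Z(M'')$, where $M''$ is $G[U_-]$ with its original heights and weights and some fields. All moments of $\xi_v$ are non-negative for $v\in U_-$, so every term in the expansion of $Z(M'')$ is non-negative. The terms that use no field sum to $Z_{\text{Loop}}[U_-]$. Among them, each Eulerian $F$ contributes at least $w^F$.

This proves the claim for $U_-$. Flipping all variables replaces $r_v$ by $1/r_v$ and $\xi_v$ by $-\xi_v$. It preserves $w$ and every term of (3), and so it gives the claim for $U_+$. ∎

### B.1 Proof of Lemma 1

Let $J=[-r,1/r]$. For $y\in J^d$, define the multi-affine function
$$f(y)=\mathbb E\Big[R\prod_{i=1}^d(1+w_iy_i\xi_{v_i})\Big].$$
Then $Z(M)=\mathbb E[\phi_u(\xi_u)f(\xi_u,\dots,\xi_u)]$.

A positive factor $1+wyz$ with $w\ge0$ is log-supermodular, because for $y\le y'$ and $z\le z'$,
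$$(1+wy'z')(1+wyz)-(1+wy'z)(1+wyz')=w(y'-y)(z'-z)\ge0.$$
Products of such factors and positive one-variable functions are log-supermodular. Summing out variables preserves log-supermodularity, by the four functions theorem [14]. Hence the restriction $g$ of $f$ to the corners of $J^d$, viewed as a function on $\{0,1\}^d$, is positive and log-supermodular.

We first bound $f$ by a product. Let $\mu_i=g(1^i0^{d-i})/g(1^{i-1}0^{d-i+1})$. For $z\in\{0,1\}^d$,
$$\frac{g(z)}{g(0^d)}=\prod_{i:z_i=1}\frac{g(z_1,\dots,z_{i-1},1,0,\dots,0)}{g(z_1,\dots,z_{i-1},0,0,\dots,0)}\le\prod_{i:z_i=1}\mu_i.$$
The inequality follows from log-supermodularity, and it is an equality at $0^d$ and $1^d$. Let $f_i$ be the affine function with $f_i(-r)=1$ and $f_i(1/r)=\mu_i$. An inequality between multi-affine functions extends from the corners to the box, so
$$f(y)\le g(0^d)\prod_if_i(y_i)\qquad\text{for all }y\in J^d,\tag{7}$$
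with equality at $(-r,\dots,-r)$ and $(1/r,\dots,1/r)$.

Now let $D=\{i:\mu_i<1\}$, and define on $J$
$$A=g(0^d)\,\phi_u\prod_{i\notin D}f_i,\qquad B=\prod_{i\in D}f_i.$$
The function $A$ is a product of positive non-decreasing affine functions, so it is convex. The function $B$ is positive and non-increasing. The variable $\eta+b$ takes values in $\{b-r,1/r\}\subseteq J$. Therefore
$$\begin{aligned}
Z(M)&\overset{(a)}{=}\mathbb E[A(\xi_u)B(\xi_u)]\\
&=B(1/r)\,\mathbb EA(\xi_u)+P[\xi_u=-r]\,A(-r)\big(B(-r)-B(1/r)\big)\\
&\overset{(b)}{\ge}B(1/r)\,\mathbb EA(\eta)+P[\eta=-r]\,A(-r)\big(B(b-r)-B(1/r)\big)\\
&=\mathbb E[A(\eta)B(\eta+b)].
\end{aligned}$$
Step (a) uses the equality cases of (7). Step (b) uses three facts:

- $\mathbb EA(\xi_u)\ge\mathbb EA(\eta)$, because $A$ is convex, both variables have mean zero and lie in $J$, and $\xi_u$ is supported on the endpoints of $J$.
- $P[\eta=-r]=\theta^2/(\theta^2+r^2)\le1/(1+r^2)=P[\xi_u=-r]$.
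- $B(-r)\ge B(b-r)\ge B(1/r)$.

Finally, apply (7) with $y_i=\eta$ for $i\notin D$ and $y_i=\eta+b$ for $i\in D$. It shows that $\mathbb E[A(\eta)B(\eta+b)]$ is at least the right side of (6). ∎

## Appendix C. Proof of Theorem 3

For a normalized model $M$, define $t(e)=\kappa(e)w(e)$, $E_+$ and $\omega$ as in Theorem 3, and put
$$\Psi(M)=\mathbb E\,2^{\nu(\omega)-\nu(\omega\cap E_+)}.$$
This quantity does not depend on the fields. We prove that $Z(M)\ge\Psi(M)$ for every normalized model. The base case is the following lemma, proved in Section C.1.

**Lemma 2.** *If $M$ has no low vertex, then $Z(M)\ge\Psi(M)$.*

We use induction on the number of edges plus the number of low vertices. By Lemma 2, we may assume that there is a low vertex.

**Case 1: a low vertex $u$ has a self-loop $e$.** Write $w=w(e)=t(e)$ and $r=r_u$. Since $\xi_u^2=1+(1/r-r)\xi_u$,
$$1+w\xi_u^2=(1+w)(1+h\xi_u),\qquad h=\frac{w(1/r-r)}{1+w}\in[0,1/r).$$
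Let $M'$ be $M$ with $e$ replaced by the field $h$. Then $Z(M)=(1+w)Z(M')$. Including $e$ in $\omega$ increases $\nu(\omega)$ by one and leaves $\omega\cap E_+$ unchanged, so $\Psi(M)=(1+w)\Psi(M')$. The induction hypothesis applies to $M'$.

**Case 2: an edge $e=(u,v)$ joins distinct low vertices of equal height.** Again $w:=w(e)=t(e)$. We have
$$1+w\xi_u\xi_v=(1-w)+w\,\frac{\mathbf 1[x_u=x_v]}{\tau_u(x_u)}.\tag{8}$$
Hence $Z(M)=(1-w)Z(M-e)+wZ(M/e)$, where the contraction $M/e$ keeps all other edges and all fields. Contracting a non-loop edge of $\omega$ preserves $\nu(\omega)$, and no edge of $E_+$ meets $u$ or $v$. Thus $\Psi$ satisfies the same recursion. The induction hypothesis applies to $M-e$ and $M/e$.

**Case 3: neither of the above holds.** Let $u$ be a vertex of minimum height $r<1$. It has no self-loop, and all its neighbors are strictly higher. In the notation of Lemma 1, set
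$$r'=\min\{1,r_{v_1},\dots,r_{v_d}\},\qquad\theta=r/r'\in(0,1).$$
Let $\xi'$ be the variable of a vertex of height $r'$. Then $\theta\xi'$ has mean zero and values $-r$ and $\theta^2/r$, so we may take $\eta=\theta\xi'$ in (6). For $i\in D$, the factor in (6) splits as
$$1+w_i(\eta+b)\xi_{v_i}=\theta^2\Big(1+\frac{w_i}{\theta}\xi'\xi_{v_i}\Big)+(1-\theta^2)\Big(1+\frac{w_i}{r}\xi_{v_i}\Big).$$
Therefore $Z(M)\ge\mathbb E\,Z(M')$, where $M'$ is the following random model on the same multigraph.

- The height of $u$ becomes $r'$, and each field $h$ at $u$ becomes $\theta h$.
- For $i\notin D$, the weight of $e_i$ becomes $\theta w_i$.
- Independently for each $i\in D$, the weight of $e_i$ becomes $w_i/\theta$ with probability $\theta^2$. Otherwise it becomes $0$, and the field $w_i/r$ is added at $v_i$.

Every outcome is a normalized model. Indeed, $\theta h<1/r'$, and $w_i<r/r_{v_i}$ gives both $\theta w_i\le w_i/\theta<r'/r_{v_i}$ and $w_i/r<1/r_{v_i}$.

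For every $i$, the new weight of $e_i$ has mean $\theta w_i$. Its new percolation probability therefore has mean
$$\theta w_i\,\frac{r'}{r_{v_i}}=w_i\,\frac{r}{r_{v_i}}=t(e_i).$$
The set $E_+$ is unchanged, because $r'\le1$. Since $\Psi$ is multi-affine in the percolation probabilities and the choices are independent, $\mathbb E\,\Psi(M')=\Psi(M)$.

It remains to check that $Z(M')\ge\Psi(M')$ for every outcome. If $r'=1$, then $M'$ has fewer low vertices and the induction hypothesis applies. If $r'<1$, then $M'$ has the same induction parameter as $M$, and $u$ has a neighbor of equal height, possibly across an edge of weight $0$. So $M'$ falls under Case 2, which is already settled. ∎

### C.1 Proof of Lemma 2

Let $G=(V,E)$ be the multigraph of $M$. For $S\subseteq V$, define
$$Z_S(G)=\mathbb E\Big[\prod_{e=(u,v)}\big(1+w(e)\xi_u\xi_v\big)\;\Big|\;x_v=1\text{ for all }v\in S\Big].$$
The function $\phi_v$ is positive, non-decreasing and convex on $[-r_v,1/r_v]$. Hence $\phi_v(\xi_v)=\alpha_v+\alpha'_vx_v/\tau_v(1)$ with $\alpha_v,\alpha'_v\ge0$, and Jensen's inequality gives $\alpha_v+\alpha'_v=\mathbb E\phi_v(\xi_v)\ge\phi_v(0)=1$. Expanding the product over $v$, we obtain
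$$Z(M)\ge\min_SZ_S(G).$$

Let $\nu_S(\omega)$ be the dimension of the cycle space of $\omega$ after the vertices of $S$ are identified. Explicitly,
$$\nu_S(\omega)=|\omega|-|V\setminus S|+\#\{\text{components of }(V,\omega)\text{ disjoint from }S\}.\tag{9}$$
Put $\Psi_S(G)=\mathbb E\,2^{\nu_S(\omega)-\nu_S(\omega\cap E_+)}$. Property (5) holds for $\nu_S$ as well.

The difference $\nu_S(\omega)-\nu(\omega)$ equals $|S|$ minus the number of components meeting $S$, so it is non-decreasing in $\omega$. Comparing its values at $\omega$ and $\omega\cap E_+$ gives $\Psi_S(G)\ge\Psi(M)$. It thus suffices to prove
$$Z_S(G)\ge\Psi_S(G)\qquad\text{for all }S.\tag{10}$$
We use induction on the number of edges.

Suppose first that no edge meets $S$. Then $\nu_S=\nu$, and $Z_S(G)$ is the series (3). All odd moments are non-positive, and every subgraph has an even number of odd-degree vertices. Hence all terms are non-negative, and by (4),
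$$Z_S(G)\ge\sum_{F\in\mathcal E}w^F\ge\sum_{F\in\mathcal E}t^F=\mathbb E\,2^{\nu(\omega)}\ge\Psi_S(G).$$

Otherwise, choose an edge $e=(u,v)$ with $u\in S$, *taking it from $E_+$ whenever some edge of $E_+$ meets $S$*. Write $w=w(e)$ and $t=t(e)$.

**The case $v\in S$.** This includes self-loops. Here
$$Z_S(G)=\Big(1+\frac{w}{r_ur_v}\Big)Z_S(G-e),$$
and $e$ is a self-loop once $S$ is identified. If $e\in E_+$, then $\Psi_S(G)=\Psi_S(G-e)$. If $e\notin E_+$, then one endpoint has height $1$, so $t=w/(r_ur_v)$ and $\Psi_S(G)=(1+t)\Psi_S(G-e)$. In both situations (10) follows from the induction hypothesis.

**The case $v\notin S$.** Let $S'=S\cup\{v\}$. Since $1+\xi_v/r_v=x_v/\tau_v(1)$, the factor of $e$ is
$$1+\frac{w}{r_u}\xi_v=(1-s)+s\,\frac{x_v}{\tau_v(1)},\qquad s=\frac{wr_v}{r_u}\in[t,1].$$
Therefore
$$Z_S(G)=(1-s)Z_S(G-e)+sZ_{S'}(G-e).\tag{11}$$
We claim that for every $\omega\subseteq E\setminus\{e\}$,
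$$\nu_S(\omega+e)=\nu_{S'}(\omega),\qquad\nu_S\big((\omega+e)\cap E_+\big)=\nu_{S'}(\omega\cap E_+).$$
The first identity follows from (9), and so does the second when $e\in E_+$. If $e\notin E_+$, then by our choice no edge of $E_+$ meets $S$. The component of $v$ in $\omega\cap E_+$ is then disjoint from $S$. So (9) gives $\nu_{S'}(\omega\cap E_+)=\nu_S(\omega\cap E_+)$, which proves the claim.

Conditioning on whether $e\in\omega$, we obtain
$$\Psi_S(G)=(1-t)\Psi_S(G-e)+t\Psi_{S'}(G-e).$$
The claim and (5) for $\nu_S$ also give $\Psi_{S'}(G-e)\ge\Psi_S(G-e)$. Since $s\ge t$, equation (11) and the induction hypothesis yield
$$Z_S(G)\ge(1-s)\Psi_S(G-e)+s\Psi_{S'}(G-e)\ge\Psi_S(G).$$
This proves (10). ∎

## Appendix D. Proof of Theorem 4

It suffices to give multigraphs with heights and weights satisfying (2). To see this, expand each vertex into a path of weight-$1$ edges at the same height, and attach its half-edges to distinct non-adjacent vertices of the path. The result is a simple graph of maximum degree $3$. By (8), which holds at any common height, $Z_{\text{Loop}}$ is unchanged. Each Eulerian subgraph extends uniquely along the paths, so $Z_{\text{2-Loop}}(\beta)$ is unchanged too. Multiplying all weights by a constant slightly below $1$ makes the factors positive and changes both quantities arbitrarily little. Section 2.1 then provides the model and its fixed point.

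For $\epsilon\in(0,1)$, we use low vertices of height $\sqrt\epsilon$ and high vertices of height $1/\sqrt\epsilon$, joined by edges of weight $\epsilon$. Call a low vertex *occupied* if its variable is $1$, and a high vertex occupied if its variable is $0$. Each vertex is occupied with probability $\epsilon/(1+\epsilon)$. The factor of a joining edge is
$$1-\epsilon^2,\qquad1+\epsilon,\qquad0\tag{12}$$
when it has zero, one or two occupied endpoints, respectively.

**Part 1.** Join each of $k$ low vertices to each of $k$ high vertices, and add a self-loop of weight $1$ at every vertex. The self-loops alone give $Z_{\text{2-Loop}}(\beta)\ge2^{2k}$.

The factor $1+\xi_v^2=1/\tau_v(x_v)$ of a self-loop cancels the probability of $x_v$. By (12), as $\epsilon\to0$, $Z_{\text{Loop}}$ therefore tends to the number of independent sets of $K_{k,k}$, which is $2^{k+1}-1$. For $c>1/2$ and large $k$, this is smaller than $2^{2ck}$.

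**Parts 2 and 3.** Join one low vertex to one high vertex by $k$ parallel edges. By (12),
$$Z_{\text{Loop}}=\frac{(1-\epsilon^2)^k+2\epsilon(1+\epsilon)^k}{(1+\epsilon)^2},\qquad Z_{\text{2-Loop}}(\beta)=\frac{(1+\epsilon^\beta)^k+(1-\epsilon^\beta)^k}{2}.$$
For $\epsilon=1/k$, we get $\log Z_{\text{Loop}}\le6/k$ and $Z_{\text{2-Loop}}(\beta)\ge1+\binom k2k^{-2\beta}$. If $\beta<3/2$, then $k\log Z_{\text{2-Loop}}(\beta)\to\infty$. This proves part 2.

For $\epsilon=(\log k)/(2k)$, we have $(1+\epsilon)^k\sim\sqrt k$ and $(1-\epsilon^2)^k\to1$. Hence $Z_{\text{Loop}}\to1$, while $Z_{\text{2-Loop}}\sim\sqrt k/2$. This proves part 3. ∎

## Appendix E. Proofs of Corollaries 1 and 2

For Corollary 1, distinct subsets $\mathcal B\subseteq\mathcal C$ have distinct symmetric differences $F_{\mathcal B}\in\mathcal E$. Since $w(e)\le1$, we have $w^{F_{\mathcal B}}\ge\prod_{C\in\mathcal B}w^C$. Squaring and summing over $\mathcal B$ gives
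$$Z_{\text{2-Loop}}(2)\ge\prod_{C\in\mathcal C}\big(1+(w^C)^2\big),$$
and Theorem 1 applies.

For Corollary 2, give one side of $G$ height $\sqrt\epsilon$ and the other height $1/\sqrt\epsilon$, and give every edge weight $\epsilon$. An independent set $I$ meets exactly $d|I|$ edges. By (12),
$$Z_{\text{Loop}}=\sum_I\frac{\epsilon^{|I|}}{(1+\epsilon)^n}(1+\epsilon)^{d|I|}(1-\epsilon^2)^{m-d|I|}=\frac{(1-\epsilon^2)^m}{(1+\epsilon)^n}\sum_I\lambda^{|I|}.$$
Here $E_+=\emptyset$ and $t(e)=\epsilon^2$, so Theorem 3 and (4) give the claim. ∎

## References

[1] M. Jerrum and A. Sinclair, "Polynomial-time approximation algorithms for the Ising model," *SIAM Journal on Computing* 22(5): 1087–1116, 1993.

[2] L. A. Goldberg and M. Jerrum, "The complexity of ferromagnetic Ising with local fields," *Combinatorics, Probability and Computing* 16(1): 43–61, 2007.

[3] M. Chertkov and V. Y. Chernyak, "Loop series for discrete statistical models on graphs," *Journal of Statistical Mechanics*, P06009, 2006.

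[4] M. Chertkov, V. Y. Chernyak and R. Teodorescu, "Belief propagation and loop series on planar graphs," *Journal of Statistical Mechanics*, P05003, 2008.

[5] V. Gómez, H. J. Kappen and M. Chertkov, "Approximate inference on planar graphs using loop calculus and belief propagation," *Journal of Machine Learning Research* 11: 1273–1296, 2010.

[6] S. Ahn, M. Chertkov and J. Shin, "Synthesis of MCMC and belief propagation," *Advances in Neural Information Processing Systems*, 2016. arXiv:1605.09042.

[7] E. B. Sudderth, M. J. Wainwright and A. S. Willsky, "Loop series and Bethe variational bounds in attractive graphical models," *Advances in Neural Information Processing Systems*, 2007.

[8] N. Ruozzi, "The Bethe partition function of log-supermodular graphical models," *Advances in Neural Information Processing Systems*, 2012.

[9] A. Weller and T. Jebara, "Clamping variables and approximate inference," *Advances in Neural Information Processing Systems*, 2014.

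[10] P. O. Vontobel, "Understanding the ratio of the partition sum to its Bethe approximation via double covers," arXiv:2509.19910, 2025.

[11] G. B. Sim et al., "Stochastic loop corrections to belief propagation for tensor network contraction," arXiv:2603.08427, 2026.

[12] N. Anari, "Beyond the Bethe approximation of the permanent," arXiv:2608.28031, 2026.

[13] I. Narang and W. Perkins, "Structural corrections to the Bethe approximation of the permanent," arXiv:2608.31061, 2026.

[14] R. Ahlswede and D. E. Daykin, "An inequality for the weights of two families of sets, their unions and intersections," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 43: 183–185, 1978.

[15] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," *Combinatorial Structures and Their Applications*, 69–87, 1970.

[16] C. M. Fortuin and P. W. Kasteleyn, "On the random-cluster model I," *Physica* 57(4): 536–564, 1972.

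[17] D. Straszak and N. K. Vishnoi, "Belief propagation, Bethe approximation and polynomials," arXiv:1708.02581, 2017.

[18] J. D. Horton, "A polynomial-time algorithm to find the shortest cycle basis of a graph," *SIAM Journal on Computing* 16(2): 358–366, 1987.

[19] P. Csikvári, "Extremal regular graphs: the case of the infinite regular tree," arXiv:1612.01295, 2016.
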